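\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\od}{\stackrel{\mathrm{def}}{=}}
\newcommand{\FP}{\operatorname{FP}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\noindent{\large\bf Sequential architectures at rest: stable fixed points of composite threshold-linear networks}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
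Cyclic unions and simply-embedded partitions are architectures for generating sequences in combinatorial threshold-linear networks (CTLNs). Their components may be arbitrary graphs, and their fixed points are assembled from fixed points of the components. We ask when such an architecture forces a fixed point to be unstable, and give three exact answers, each valid for all legal parameters. First, when nodes of a skeleton graph are replaced by arbitrary components, the sets of components that can be active at a stable fixed point are characterized by parameter-independent linear inequalities. They are the same sets that can be active at any fixed point. Second, a fixed point of a nondegenerate CTLN can be stabilized by replacing only a given set $U$ of its active nodes if and only if no unstable eigenvalue survives the deletion of every subset of $U$. Third, a fixed point of a nondegenerate simply-embedded component can be part of a stable fixed point of some larger network if and only if none of its unstable left eigenvectors sums to zero. In particular, there are cyclic unions of every length, with all components but one a single neuron, that have a stable fixed point. There are also disconnected graphs with a stable fixed point of full support. Stability here is local, and the components we construct are large and depend on the parameters.

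\tableofcontents

\section{Introduction}

A network whose purpose is to generate a sequence must keep its activity from settling down. In inhibition-dominated networks, a cyclic wiring diagram appears to do this, since each group of neurons gives way to the next. Parmelee, Londono Alvarez, Curto, and Morrison \cite{seq} developed this idea into a family of architectures whose components can be arbitrary graphs. They proved rules for the fixed points of these networks, and observed sequential attractors in simulations.

Those rules locate fixed points without deciding their stability. In this work we ask how much instability is guaranteed by an architecture alone. Can a cyclic union come to rest if its components are suitably chosen? Can a pattern that is unstable in an isolated component be held steady by the network around it?

\paragraph{Mathematical setup\\}
The CTLN of a simple directed graph $G$ on $[n]=\{1,\dots,n\}$ is the system
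\begin{equation}\label{eq:ctln}
\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^nW_{ij}x_j+\theta\Big]_+,\qquad
W_{ij}=\begin{cases}0&\text{if } i=j,\\-1+\varepsilon&\text{if } j\to i,\\-1-\delta&\text{otherwise.}\end{cases}
\end{equation}
Throughout, we fix arbitrary \emph{legal} parameters: $\theta>0$, $\delta>0$, and $0<\varepsilon<\delta/(\delta+1)$. The \emph{support} of a fixed point is its set of active neurons, and $\FP(G)$ is the collection of all such supports.

We call a fixed point with support $\sigma$ \emph{regular} if $-I+W_\sigma$ is invertible and every neuron outside $\sigma$ has strictly negative input. All fixed points of a nondegenerate CTLN, in the sense of \cite{fp,seq}, are regular. A fixed point is \emph{stable} if it is regular and all eigenvalues of $-I+W_\sigma$ have negative real part. It then attracts all nearby solutions exponentially. An eigenvalue with nonnegative real part, or an eigenvector for it, will be called \emph{unstable}.

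A clique $\sigma$ supports a stable fixed point when it has no \emph{target}, that is, no outside node receiving an edge from all of $\sigma$. It was conjectured that there are no other stable fixed points \cite{diversity}, and Curto, Geneson, and Morrison \cite{stable} confirmed this for several families of graphs. Geneson \cite{geneson} recently found a counterexample on six neurons. Liu then found counterexamples for every value of the ratio $\delta(1-\varepsilon)/\varepsilon>1$, with $\varepsilon$ sufficiently small \cite{liu1}, and bounded their size \cite{liu2}. These works concern the existence and size of non-clique stable supports. Here the architecture is prescribed, and we determine exactly when it admits a stable fixed point.

\paragraph{Composite graphs\\}
Let $G$ be a graph on $[N]$, and let $H_1,\dots,H_N$ be graphs on disjoint nonempty sets $\tau_1,\dots,\tau_N$. The \emph{composite graph} $G[H_1,\dots,H_N]$ with \emph{skeleton} $G$ consists of the components $H_i$ together with all edges from $\tau_j$ to $\tau_i$ whenever $j\to i$ in $G$ \cite{fp}. A \emph{cyclic union} is a composite graph whose skeleton is a directed cycle of length $N\geq3$. The \emph{footprint} of a fixed point is the set of $i\in[N]$ for which $\tau_i$ meets its support.

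\begin{definition}[feasible sets]
A nonempty set $\sigma\subseteq[N]$ is \emph{feasible} for $G$ if there is a vector $X\in\RR^N_{\geq0}$ with support $\sigma$ such that
\begin{equation}\label{eq:feasible}
\sum_{j\to i}X_j<1\ \text{ for all } i\in[N],\qquad\text{and}\qquad X_i+\sum_{j\to i}X_j>1\ \text{ for all } i\in\sigma .
\end{equation}
\end{definition}

Feasibility does not involve $\varepsilon$ or $\delta$, and it can be decided by linear programming.

\begin{theorem}[stable footprints]\label{thm:footprints}
Let $G$ be any graph.
\begin{enumerate}
\item[(a)] Every fixed point of every composite graph with skeleton $G$ has a feasible footprint.
\item[(b)] There is a single composite graph with skeleton $G$ in which every feasible set is the footprint of a stable fixed point.
\end{enumerate}
In other words, a skeleton that allows a set of components to be active at a fixed point also allows it to be active at a stable one.
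\end{theorem}

Applying (a) to single-node components shows that each $\sigma\in\FP(G)$ is feasible. Thus one choice of components gives stable counterparts to all the fixed points of $G$ at once.

\paragraph{Replacing only some of the nodes\\}
Theorem~\ref{thm:footprints} replaces every node of the skeleton. The next result identifies the sets of nodes that it suffices to replace. The empty matrix is understood to have determinant $1$ and no eigenvalues.

\begin{theorem}[stabilizing sets]\label{thm:nodes}
Let $\sigma\in\FP(G)$ support a regular fixed point $x^*$, and let $U\subseteq\sigma$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some composite graph with skeleton $G$, in which $H_i$ is a single node for all $i\notin U$, has a stable fixed point with footprint $\sigma$.
\item[(ii)] The matrices $-I+W_{\sigma\setminus S}$, for $S\subseteq U$, have no common unstable eigenvalue.
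\end{enumerate}
When they hold, the total activity of each component $H_i$ at the stable fixed point can be made arbitrarily close to $x_i^*$.
\end{theorem}

For a cycle, one node is enough, even though the number of unstable eigenvalues grows with the length.

\begin{corollary}[resting cyclic unions]\label{cor:cyclic}
For every $N\geq3$ there is a graph $H$ such that the cyclic union of $H$ and $N-1$ single nodes has a stable fixed point of full support. There is also a graph with an isolated node, and at least one other node, that has a stable fixed point of full support.
\end{corollary}

\paragraph{The stable menu\\}
A set of nodes $\tau$ is \emph{simply-embedded} in $G$ if each node outside $\tau$ sends edges to all of $\tau$ or to none of it. The menu theorem \cite[Theorem 1.4]{seq} says that a fixed point support of $G$ that meets such a set does so in an element of $\FP(G|_\tau)$. One might expect a stable fixed point to select only stable items from this menu. This is true when the selected subgraph has uniform in-degree, because its unstable eigenvalues are then inherited by the full network (see \cite{stable}). In general, the correct condition is weaker than stability.

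\begin{theorem}[stable menu]\label{thm:menu}
Let $H$ be a graph on $\tau$, and let $\sigma\in\FP(H)$ support a regular fixed point. The following are equivalent.
\begin{enumerate}
\item[(i)] There is a graph $G$, with $G|_\tau=H$ and $\tau$ simply-embedded, that has a stable fixed point whose support meets $\tau$ exactly in $\sigma$.
\item[(ii)] Every unstable left eigenvector of $-I+W_\sigma$ has nonzero coordinate sum.
\end{enumerate}
\end{theorem}

For instance, a simply-embedded disjoint union of cliques can be fully active at a stable fixed point precisely when the cliques have pairwise different sizes (Example~\ref{ex:cliques}).

\paragraph{Roadmap\\}
The three theorems rest on one construction. Although a CTLN has only two synaptic weights, a component can be designed to carry out any linear feedback law that satisfies a few inequalities at the equilibrium. Section~\ref{sec:program} makes this precise in Proposition~\ref{prop:realize}. Section~\ref{sec:rules} deduces the theorems from it, using classical stabilization results from control theory. Section~\ref{sec:applications} proves Corollary~\ref{cor:cyclic} and gives examples. The construction itself is carried out in the Appendix.

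\section{Programmable components}\label{sec:program}

\subsection{Preliminaries}
Write $\one$ for an all-ones vector and $J$ for an all-ones matrix of any shape. Let $A=A(G)$ be the adjacency matrix, with $A_{ij}=1$ when $j\to i$, and let $B=B(G)\od J-I-A$ be the \emph{non-edge matrix}. Set
\[
\kappa\od\frac{\varepsilon}{\varepsilon+\delta}\in(0,1),\qquad \gamma\od\frac{1-\varepsilon}{\varepsilon+\delta}>0,\qquad \vartheta\od\frac{\theta}{\varepsilon+\delta}.
\]
Then $I-W=(\varepsilon+\delta)M$, where
\begin{equation}\label{eq:M}
M=M(G)\od\kappa I+B+\gamma J=(1+\gamma)J-(1-\kappa)I-A .
\end{equation}
A vector $x\geq0$ with support $\sigma$ is a fixed point exactly when $(Mx)_i=\vartheta$ for $i\in\sigma$ and $(Mx)_k\geq\vartheta$ for $k\notin\sigma$. It is stable exactly when these inequalities are strict and $M_\sigma$ is \emph{positive stable}, meaning that all its eigenvalues have positive real part. Changing $\vartheta$ only rescales the fixed points, so we may choose any convenient $\vartheta>0$ for each fixed point we construct.

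We will repeatedly use the following standard fact about fast and slow variables (see, e.g., \cite{kko}).

\begin{lemma}[two time scales]\label{lem:scales}
Suppose $K^{(t)}\to K=\left(\begin{smallmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{smallmatrix}\right)$ as $t\to\infty$. If $K_{22}$ and its Schur complement $\Sigma=K_{11}-K_{12}K_{22}^{-1}K_{21}$ are positive stable, then $\diag(I,tI)K^{(t)}$ is positive stable for all large $t$.
\end{lemma}

\begin{proof}
Let $L_t=\diag(I,tI)K^{(t)}$. We have
\[
\frac1tL_t\to\begin{pmatrix}0&0\\K_{21}&K_{22}\end{pmatrix},\qquad
L_t^{-1}\to K^{-1}\diag(I,0)=\begin{pmatrix}\Sigma^{-1}&0\\ *&0\end{pmatrix}.
\]
The first limit gives one eigenvalue $t(\lambda+o(1))$ of $L_t$ for each eigenvalue $\lambda$ of $K_{22}$, counted with multiplicity. The second gives one eigenvalue $\lambda+o(1)$ for each eigenvalue $\lambda$ of $\Sigma$. The first group is unbounded and the second is bounded, so together they make up the spectrum.
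\end{proof}

Call a matrix $K$ \emph{scalable} if $\Delta K$ is positive stable for some positive diagonal matrix $\Delta$. This is an open condition, and it implies that $K$ is invertible. Part (b) below is a form of the Fisher--Fuller theorem \cite{ff}.

\begin{corollary}\label{cor:scaling}
\textup{(a)} If $K_{22}$ and its Schur complement are scalable, then $K$ is scalable.

\noindent\textup{(b)} If all principal minors of a real matrix $K$ are nonzero, then $\Delta K$ is positive stable for some real diagonal matrix $\Delta$.
\end{corollary}

\begin{proof}
Multiplying $K$ on the left by an invertible matrix $\diag(\Delta_1,\Delta_2)$ replaces $K_{22}$ by $\Delta_2K_{22}$ and $\Sigma$ by $\Delta_1\Sigma$. So (a) follows from Lemma~\ref{lem:scales}. For (b), take $K_{11}$ of size one, so that $\Sigma$ is a nonzero number. Choose $\Delta_2$ by induction, put $\Delta_1=\Sigma$, and apply the lemma again.
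\end{proof}

\subsection{Programs and their realization}
Consider $k$ neurons with rates $\xi\in\RR^k$ and a common input $u$. We will attach to them a large number of auxiliary neurons that equilibrate quickly. A program prescribes the total activity of the auxiliary neurons, and the inhibition they deliver through non-edges to each of the original $k$ neurons.

\begin{definition}[programs]
A \emph{program} on $k$ nodes is a pair of linear maps $\chi:\RR^k\to\RR$ and $\Psi:\RR\times\RR^k\to\RR^k$. It is \emph{admissible} at $(u^*,\xi^*)$ if
\begin{equation}\label{eq:admissible}
0<\xi^*_p<u^*<\chi(\xi^*)\qquad\text{and}\qquad 0<\Psi_p(u^*,\xi^*)<\chi(\xi^*)\qquad\text{for all } p\in[k].
\end{equation}
It is \emph{uniform} if $\Psi_1=\dots=\Psi_k$.
\end{definition}

Note that admissibility concerns only the values of $\chi$ and $\Psi$ at one point. Their coefficients may be arbitrarily large and of either sign.

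Let $G$ be a graph on $[N]$, let $D_1,\dots,D_N$ be nonempty graphs, and let $U\subseteq[N]$. For each $i\in U$, let $(\chi_i,\Psi_i)$ be a program on the nodes of $D_i$. For $i\notin U$, put $\chi_i=0$ and $\Psi_i=0$. The \emph{reduced system} is the affine differential equation
\begin{equation}\label{eq:reduced}
\begin{gathered}
\dot\xi^i=u_i\one-\big(\kappa I+B(D_i)\big)\xi^i-\Psi_i(u_i,\xi^i),\\
u_i\od\vartheta-\sum_{j=1}^N\big(\gamma+B(G)_{ij}\big)X_j,\qquad X_j\od\one^T\xi^j+\chi_j(\xi^j).
\end{gathered}
\end{equation}

\begin{proposition}[realization of programs]\label{prop:realize}
Suppose that \eqref{eq:reduced} has a strictly positive, asymptotically stable equilibrium, and that for each $i\in U$ the program is admissible at the equilibrium value of $(u_i,\xi^i)$. Then there are graphs $H_i$ containing $D_i$ as induced subgraphs, with $H_i=D_i$ for $i\notin U$, such that:
\begin{enumerate}
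\item[(a)] $G[H_1,\dots,H_N]$ has a stable fixed point of full support;
\item[(b)] the total activity of each $H_i$ at this fixed point is within any prescribed tolerance of the equilibrium value of $X_i$;
\item[(c)] $D_i$ is simply-embedded in $H_i$ whenever its program is uniform.
\end{enumerate}
\end{proposition}

The proof is given in Section~\ref{sec:appendix} and does not depend on the intervening sections.

\section{Rules for stable fixed points}\label{sec:rules}

\subsection{Stable footprints}
A single active neuron obeys $\dot x=u-\kappa x$, after rescaling time. To prove Theorem~\ref{thm:footprints}, we program each component so that its total activity obeys $\dot X=a(u-zX)$, with a freely chosen leak $z\in(0,1)$ and a rate constant $a$ of either sign. The leaks position the fixed point, and the rate constants stabilize it.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:footprints}}]
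(a) Let $x$ be a fixed point of a composite graph, with footprint $\sigma$, and put $\lambda=(1+\gamma)\one^Tx-\vartheta$. By \eqref{eq:M}, every node $p$ satisfies
\[
(1-\kappa)x_p+\sum_{q\to p}x_q\leq\lambda,
\]
with equality when $x_p>0$. Since $x\neq0$, we have $\lambda>0$. Let $X_i=\lambda^{-1}\sum_{p\in\tau_i}x_p$, and write $A=A(G)$. For $p\in\tau_i$, the nodes outside $\tau_i$ contribute $\lambda(AX)_i$ to the left side, so $(AX)_i\leq1$. If $x_p>0$, the remaining terms sum to less than $\lambda X_i$, so $X_i+(AX)_i>1$. Multiplying $X$ by a constant slightly less than $1$ gives \eqref{eq:feasible}.

(b) Fix a feasible set $\sigma$. For a solution $X^*$ of \eqref{eq:feasible}, define
\[
z_i\od\frac{X_i^*+(AX^*)_i-1}{X_i^*}\in(0,1)\quad(i\in\sigma),\qquad Z\od\diag(z_i)+B_\sigma+\gamma J .
\]
Each principal minor of $Z$ is a rational function of $X^*_\sigma$. None is identically zero, since along $X^*_\sigma=s\one$ we have $sZ\to-I$ as $s\to0$. The solutions of \eqref{eq:feasible} form an open subset of $\RR^\sigma$, so we may choose $X^*$ to make all these minors nonzero. By Corollary~\ref{cor:scaling}(b), there are real numbers $a_i$ such that $\diag(a_i)Z$ is positive stable. Since $I+A+B=J$, we have
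\[
ZX_\sigma^*=\vartheta\one\qquad\text{for}\qquad\vartheta\od(1+\gamma)\one^TX^*-1,
\]
and $\vartheta>0$ because \eqref{eq:feasible} implies $\one^TX^*>1$.

Now take the skeleton $G|_\sigma$, let $U=\sigma$, and let each $D_i$ be a single node with the program
\[
\chi_i(\xi)=(\eta^{-1}-1)\xi,\qquad\Psi_i(u,\xi)=u-\kappa\xi-a_i(\eta u-z_i\xi),
\]
where $0<\eta<\min_i\min(z_i,1-z_i)$. Then $X_i=\xi^i/\eta$, and \eqref{eq:reduced} becomes $\dot X=\diag(a_i)(\vartheta\one-ZX)$. Its equilibrium $X_\sigma^*$ is asymptotically stable, and there
\[
\xi^i=\eta X_i^*,\qquad u_i=z_iX_i^*,\qquad\chi_i=(1-\eta)X_i^*,\qquad\Psi_i=(z_i-\kappa\eta)X_i^*.
\]
So the programs are admissible. Proposition~\ref{prop:realize} gives components $H_{i,\sigma}$, for $i\in\sigma$, and a stable fixed point $x^\sigma$ of their composite graph, with component totals as close to $X_i^*$ as we wish.

Finally, for each $i\in[N]$, let $H_i$ be the disjoint union of one extra node and the graphs $H_{i,\sigma}$ for all feasible $\sigma\ni i$. Extend $x^\sigma$ by zero to $G[H_1,\dots,H_N]$. An inactive node $p\in\tau_i$ receives no edge from an active node of $\tau_i$. By \eqref{eq:M}, $(Mx^\sigma)_p$ therefore depends only on the component totals of $x^\sigma$, and it is arbitrarily close to
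\[
(1+\gamma)\one^TX^*-(AX^*)_i=\vartheta+1-(AX^*)_i>\vartheta .
\]
Hence each $x^\sigma$ is a stable fixed point of the full graph, with footprint $\sigma$.
\end{proof}

\subsection{Stabilizing sets}
When only the nodes in $U$ are replaced, each new component acts as a controller with access to a single site of the network. This is the setting of decentralized control, and we use the following case of a theorem of Wang and Davison.

\begin{theorem}[decentralized stabilization \cite{wd}]\label{thm:wd}
Let $L$ be a real square matrix, and let $b_i,c_i$ be real vectors indexed by a finite set $U$. Call $\lambda\in\mathbb C$ a \emph{fixed mode} if it is an eigenvalue of $L+\sum_{i\in U}k_ib_ic_i^T$ for all real $k_i$. If all fixed modes have negative real part, then there are real matrices $F_i$, vectors $f_i,g_i$, and scalars $k_i$ for which the finite-dimensional system
\[
\dot x=Lx+\sum_{i\in U}b_i(k_iy_i+f_i^T\omega_i),\qquad\dot\omega_i=F_i\omega_i+g_iy_i,\qquad y_i=c_i^Tx
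\]
is asymptotically stable.
\end{theorem}

Each controller will measure the imbalance $u_i-\kappa x_i$, which vanishes at the fixed point. The controllers then leave the fixed point where it is. This is the idea behind washout filters \cite{washout}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:nodes}}]
Since $-I+W$ is a positive multiple of $-M$, we may use $-M$ in (ii). Both directions use the expansion
\begin{equation}\label{eq:expand}
\det\big(\diag(t_i)+K\big)=\sum_{S\subseteq\sigma}\Big(\prod_{i\in S}t_i\Big)\det K_{\sigma\setminus S}
\end{equation}
for a matrix $K$ indexed by $\sigma$.

(i) $\Rightarrow$ (ii). The support of the stable fixed point induces a composite graph $G'$ with skeleton $G|_\sigma$ and components $H_i'$, which are single nodes for $i\notin U$. If $E$ is the matrix whose columns are the indicator vectors of these components, then
\[
M(G')=\bigoplus_{i\in\sigma}\big(\kappa I+B(H_i')\big)+E(B_\sigma+\gamma J)E^T .
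\]
Let $p_i(s)=\det\big((s+\kappa)I+B(H_i')\big)$ and $q_i(s)=\one^T\adj\big((s+\kappa)I+B(H_i')\big)\one$, and put $t_i=p_i-(s+\kappa)q_i$. Note that $t_i=0$ for $i\notin U$. The identity $\det(I+PQ)=\det(I+QP)$ and \eqref{eq:expand} give the polynomial identities
\begin{align*}
\det\big(sI+M(G')\big)&=\det\big(\diag(p_i)+\diag(q_i)(B_\sigma+\gamma J)\big)\\
&=\det\big(\diag(t_i)+\diag(q_i)(sI+M_\sigma)\big)\\
&=\sum_{S\subseteq U}\Big(\prod_{i\in S}t_i\Big)\Big(\prod_{i\in\sigma\setminus S}q_i\Big)\det\big(sI+M_{\sigma\setminus S}\big).
\end{align*}
Thus a common eigenvalue of the matrices $-M_{\sigma\setminus S}$ is an eigenvalue of $-M(G')$, and so has negative real part.

(ii) $\Rightarrow$ (i). Take $L=-M_\sigma$, $b_i=e_i$, and $c_i^T=e_i^TL$, where $e_i$ is a standard basis vector. A fixed mode $\lambda$ is then an eigenvalue of $\Delta L$ for every real diagonal $\Delta$ with $\Delta_{ii}=1$ for $i\notin U$. In particular $\lambda\neq0$, since $L$ is invertible. For invertible $\Delta$ we obtain
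\[
0=\det(\lambda\Delta^{-1}-L)=\det\big(\diag(t_i)+\lambda I+M_\sigma\big),\qquad t_i=\lambda(\Delta_{ii}^{-1}-1).
\]
The $t_i$ with $i\in U$ range independently over infinite sets, and the others are zero. By \eqref{eq:expand}, $\det(\lambda I+M_{\sigma\setminus S})=0$ for every $S\subseteq U$. So $\re\lambda<0$ by (ii), and Theorem~\ref{thm:wd} applies.

Translate the resulting system by $x_\sigma^*$. Then $y_i=(\vartheta\one-M_\sigma x)_i=u_i-\kappa x_i$, where $u_i=\vartheta-\sum_{j\in\sigma}(\gamma+B_{ij})x_j$, and the system reads
\begin{equation}\label{eq:closed}
\dot x_i=y_i\quad(i\in\sigma\setminus U),\qquad
\dot x_i=(1+k_i)y_i+f_i^T\omega_i,\quad\dot\omega_i=F_i\omega_i+g_iy_i\quad(i\in U).
\end{equation}
It has the asymptotically stable equilibrium $x=x^*_\sigma$, $\omega=0$.

We now write \eqref{eq:closed} as a reduced system with skeleton $G|_\sigma$. For $i\notin U$, let $D_i$ be a single node and $\xi^i=x_i$. For $i\in U$, let $D_i$ be a clique on $n_i=1+\dim\omega_i$ nodes, and make the invertible change of variables $\xi^i=\eta\,(x_i,\ x_i\one+\omega_i)$, where $\eta>0$. The equations for $(x_i,\omega_i)$ become $\dot\xi^i=\Phi_i(u_i,\xi^i)$ for a linear map $\Phi_i$. Define
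\[
\chi_i(\xi)=\eta^{-1}\xi_1-\one^T\xi,\qquad\Psi_i(u,\xi)=u\one-\kappa\xi-\Phi_i(u,\xi).
\]
Then $X_i=x_i$, and \eqref{eq:reduced} is exactly \eqref{eq:closed}. At the equilibrium,
\[
\xi^i=\eta x_i^*\one,\qquad u_i=\kappa x_i^*,\qquad\chi_i=(1-n_i\eta)x_i^*,\qquad\Psi_i=\kappa(1-\eta)x_i^*\one .
\]
So the programs are admissible once $\eta<\kappa<1-n_i\eta$ for all $i\in U$. Proposition~\ref{prop:realize} yields a stable fixed point with component totals arbitrarily close to $x_i^*$. The input to a node $k\notin\sigma$ depends only on these totals. It is strictly negative at $x^*$ by regularity, and therefore remains so.
\end{proof}

\subsection{The stable menu}
The rest of a network can observe the neurons of a simply-embedded set individually, but it can act on them only along the direction $\one$. The relevant tool is the Hautus test \cite{hautus}: for a real matrix $L$ and a real vector $b$, there is a real vector $f$ such that $L+bf^T$ has no unstable eigenvalue if and only if $y^Tb\neq0$ for every unstable left eigenvector $y$ of $L$.

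\begin{proof}[\textbf{Proof of Theorem~\ref{thm:menu}}]
(i) $\Rightarrow$ (ii). Let $\rho$ be the support of the stable fixed point, and let $y$ be a left eigenvector of $-I+W_\sigma$ with $y^T\one=0$. For each $k\in\rho\setminus\sigma$, the entry $W_{pk}$ is the same for all $p\in\sigma$. So $y$, extended by zero, is a left eigenvector of $-I+W_\rho$ with the same eigenvalue. This eigenvalue must have negative real part.

(ii) $\Rightarrow$ (i). Apply the Hautus test to $-M_\sigma$ and $\one$, and absorb the term $\gamma J=\gamma\one\one^T$ into the feedback. This gives $f$ such that $K\od\kappa I+B_\sigma-\one f^T$ is positive stable. Let $\xi^*\in\RR^\sigma_{>0}$ be the vector of active rates at the given fixed point of $H$. Then $(\kappa I+B_\sigma)\xi^*=\lambda\one$ for some $\lambda>0$. Choose $u^*>\lambda+\max_p\xi_p^*$, and then $C$ with $C\one^T\xi^*>u^*$. Set
\[
\vartheta=u^*+\gamma(1+C)\one^T\xi^*,\qquad a=(\lambda-f^T\xi^*)/\vartheta .
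\]
Take a one-node skeleton, with $D_1=H|_\sigma$ and the uniform program
\[
\chi(\xi)=C\one^T\xi,\qquad\Psi(u,\xi)=\Big(u-f^T\xi-a\big(u+\gamma(1+C)\one^T\xi\big)\Big)\one .
\]
In \eqref{eq:reduced} we have $u+\gamma(1+C)\one^T\xi=\vartheta$, so the reduced system is $\dot\xi=-K(\xi-\xi^*)$. At $\xi^*$ we have $u=u^*$ and $\Psi=(u^*-\lambda)\one$, so the program is admissible. Proposition~\ref{prop:realize} gives a graph in which $H|_\sigma$ is simply-embedded and which has a stable fixed point $x$ of full support.

Form $G$ by adding the nodes of $\tau\setminus\sigma$ with their edges in $H$, and letting them receive the same edges from the auxiliary nodes as $\sigma$ does. Then $\tau$ is simply-embedded. Extend $x$ by zero. The auxiliary nodes contribute the same amount $v$ to $(M(G)x)_p$ for every $p\in\tau$. Hence $M_\sigma x_\sigma=(\vartheta-v)\one$, and $x_\sigma$ is a positive multiple of $\xi^*$. By regularity, $(M(H)x_\tau)_k>\vartheta-v$ for each $k\in\tau\setminus\sigma$. Thus $(M(G)x)_k>\vartheta$, and $x$ is a stable fixed point of $G$.
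\end{proof}

\section{Applications to sequential architectures}\label{sec:applications}

Condition (ii) of Theorem~\ref{thm:nodes} is often easy to check with the identity
\begin{equation}\label{eq:derivative}
\frac{d}{ds}\det(sI+M_\sigma)=\sum_{v\in\sigma}\det\big(sI+M_{\sigma\setminus\{v\}}\big).
\end{equation}
It shows that each simple eigenvalue disappears when a suitable node is deleted. So if all unstable eigenvalues are simple, it suffices to replace one node for each of them. In a symmetric situation, the same node serves for all.

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:cyclic}}]
Let $G$ be the $N$-cycle, which has a constant fixed point of full support. By \eqref{eq:M}, the eigenvalues of $M$ are $(1+\gamma)N-2+\kappa$ and $\kappa-1-\zeta$, where $\zeta\neq1$ runs over the $N$th roots of unity. The first exceeds $1$, and the others have real part at most $\kappa$. They are therefore distinct, and they are nonzero because $0<\kappa<1$. In particular, the fixed point is regular. By cyclic symmetry, the $N$ terms on the right side of \eqref{eq:derivative} are equal, so none of them vanishes at a root of $\det(sI+M)$. Theorem~\ref{thm:nodes} now applies with $U=\{1\}$. Discarding any inactive nodes of the new component leaves a stable fixed point of full support.

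For the second statement, let $G$ consist of two isolated nodes. Its constant fixed point is regular, since $M$ has eigenvalues $\kappa-1$ and $\kappa+1+2\gamma$. Deleting one node leaves the matrix $-I+W=(-1)$, which has no unstable eigenvalue. So Theorem~\ref{thm:nodes} applies again with $U=\{1\}$.
\end{proof}

Every clique of a cyclic union lies in one component and has a target in the next. Thus the cyclic unions in Corollary~\ref{cor:cyclic} have a stable fixed point and no target-free clique, and the supports have arbitrarily large diameter. Cyclic unions are special cases of the directional cycles and simply-embedded directional cycles of \cite{seq}. So none of these architectures, at any length, guarantees that activity keeps moving.

\begin{example}[a footprint that the skeleton lacks]
Let $G$ be the cycle $1\to2\to3\to4\to1$ together with edges $1\to5$ and $3\to5$. The set $\sigma=\{1,2,3,4\}$ has uniform in-degree $1$ and sends two edges to node $5$, so $\sigma\notin\FP(G)$ by the uniform in-degree rule \cite{fp}. However, $X=(0.4,0.8,0.4,0.8,0)$ satisfies \eqref{eq:feasible}. By Theorem~\ref{thm:footprints}, suitable components make $\sigma$ the footprint of a stable fixed point.
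\end{example}

\begin{example}[disjoint unions of cliques]\label{ex:cliques}
Let $H$ be a disjoint union of at least two cliques. The matrix $K=(1-\kappa)I+A$ has eigenvalue $k-\kappa$ on the span of the indicator vectors of the cliques of size $k$, and eigenvalue $-\kappa$ on the vectors that sum to zero on every clique. The vector $K^{-1}\one$ equals $1/(k-\kappa)$ on each $k$-clique, so $\one^TK^{-1}\one>1$. It follows that $M=(1+\gamma)J-K$ is invertible, and that a positive multiple of $K^{-1}\one$ is a regular fixed point of full support. This fixed point is unstable, since $M$ is symmetric and two nodes in different cliques give a negative $2\times2$ principal minor.

The left eigenvectors of $-M$ with sum zero are exactly the eigenvectors of $K$ with sum zero, and the eigenvalues agree. An unstable one exists precisely when two cliques have the same size. By Theorem~\ref{thm:menu}, $H$ can be simply-embedded and fully active at a stable fixed point if and only if its clique sizes are pairwise different. Thus an isolated node and a $2$-clique can be held in balance by a common input, while two isolated nodes cannot.
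\end{example}

\section{Conclusion}
We have determined when three kinds of architectural constraint rule out a stable fixed point. A skeleton alone excludes only the footprints that it already excludes for all fixed points (Theorem~\ref{thm:footprints}). For a regular fixed point in which some nodes must remain single neurons, the only obstruction is an unstable eigenvalue that survives all deletions of the other nodes (Theorem~\ref{thm:nodes}). For a regular fixed point of a simply-embedded component, the only obstruction is an unstable mode that a common input cannot reach (Theorem~\ref{thm:menu}). Consequently, a theorem guaranteeing sequential activity from almost every initial condition in a cyclic union needs hypotheses on the components.

We have not estimated the sizes of our components. They must depend on the parameters, since a nondegenerate CTLN on $n\geq3$ neurons has only clique-supported stable fixed points when $\delta(1-\varepsilon)/\varepsilon\geq n-2$ \cite{geneson}. Once a graph is constructed, however, its stable fixed points persist on an open set of parameters. This set includes parameters at which the whole CTLN is nondegenerate, because the determinants defining nondegeneracy are polynomials in $(\varepsilon,\delta)$ that do not vanish when $W=0$. Finally, our stability results are local. We do not know whether a cyclic union can have a globally attracting fixed point.

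\section{Appendix: Construction of programmable components}\label{sec:appendix}

We prove Proposition~\ref{prop:realize} in three stages. We first build populations of neurons that inhibit themselves strongly but remain synchronized. We then find real connection weights between populations that carry out a given program. Finally, we convert these weights into edges.

\subsection{Self-inhibiting populations}

\begin{lemma}\label{lem:population}
There is $\alpha\in(0,1)$, depending only on $\kappa$, with the following property. For every $\beta\in[0,\alpha]$ and $m\geq1$, there is an $m\times m$ matrix $\Gamma(\beta,m)$ with entries in $\{0,1\}$, zero diagonal, and constant row sum $\beta m+O(1)$, all of whose eigenvalues have real part greater than $-\kappa$. The $O(1)$ term is bounded independently of $\beta$ and $m$.
\end{lemma}

Polynomials of the form $E+E'/\deg E$, as in Step 1 below, were used by Liu \cite{liu1,liu2} to obtain stable fixed points of CTLNs. The tree in Step 3 is that of a complete prefix code, and \eqref{eq:code} is the usual factorization for such a code \cite{codes}. For the general problem of realizing spectra by nonnegative matrices, see \cite{bh}.

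\begin{proof}
\underline{Step 1: a polynomial with roots near the imaginary axis.}
Choose an even integer $d\geq4$ with $1/(d-2)<\kappa$, and put
\[
E(\lambda)=\prod_{j=1}^{d/2}(\lambda^2+j^2d^2),\qquad g(\lambda)=E(\lambda)+\frac1dE'(\lambda)=\lambda^d+\lambda^{d-1}+\cdots .
\]
All $d+1$ coefficients of $g$ are positive integers. Let $\lambda$ be a root of $g$ with $\re\lambda\neq0$. The roots of $E$ are purely imaginary and at least $d$ apart, so at most one of them is at distance less than $d/2$ from $\lambda$. Hence
\[
d=\left|\frac{E'(\lambda)}{E(\lambda)}\right|\leq\sum_{E(\rho)=0}\frac1{|\lambda-\rho|}\leq\frac1{|\re\lambda|}+2 .
\]
Thus every root of $g$ satisfies $|\re\lambda|\leq1/(d-2)<\kappa$.

\smallskip\noindent\underline{Step 2: a power with controlled coefficients.}
Let $f(z)=z^dg(1/z)=1+z+\cdots$. For a positive integer $r$, write $f(z)^r=\sum_\ell a_\ell z^\ell$ and $p_\ell=ra_{\ell-1}-a_\ell$. Then $p_1=0$ and
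\begin{equation}\label{eq:code}
1-\sum_{\ell\geq1}p_\ell z^\ell=(1-rz)f(z)^r .
\end{equation}
We claim that all $p_\ell$ are nonnegative when $r$ is large. Since the coefficients of $f$ are positive, there is a constant $C$ with $f'\leq Cf$ coefficientwise. Then $(f^r)'\leq rCf^r$ coefficientwise, which says that $\ell a_\ell\leq rCa_{\ell-1}$. This proves the claim for $\ell\geq C$. For each fixed $\ell$ we have $a_\ell=r^\ell/\ell!+O(r^{\ell-1})$. So for the finitely many $\ell$ with $2\leq\ell<C$, the number $p_\ell=(\ell-1)r^\ell/\ell!+O(r^{\ell-1})$ is positive for large $r$. Fix such an $r$.

\smallskip\noindent\underline{Step 3: one matrix.}
Build a finite rooted tree in which every internal vertex has $r$ children. Among the $ra_{\ell-1}$ vertices at depth $\ell$, let $a_\ell$ be internal and $p_\ell$ be leaves. Define a matrix $\Gamma_0$, indexed by the vertices other than the root, as follows. The row of an internal vertex is the indicator of its children, and the row of a leaf is the indicator of the children of the root. Every row sums to $r$, and the diagonal is zero because $p_1=0$.

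Suppose $\Gamma_0y=\lambda y$ with $y\neq0$ and $\lambda\neq0$. All leaves carry the same value $y_*$. Working up the tree, we find $y_i=y_*\sum_{v}\lambda^{-\operatorname{dist}(i,v)}$, where $v$ runs over the leaves at or below $i$. So $y_*\neq0$, and the equation at a leaf gives $1=\sum_\ell p_\ell\lambda^{-\ell}$. By \eqref{eq:code}, either $\lambda=r$ or $g(\lambda)=0$. Hence all eigenvalues of $\Gamma_0$ have real part greater than $-\kappa$.

\smallskip\noindent\underline{Step 4: all sizes and densities.}
Let $m_0$ be the size of $\Gamma_0$, call one of its indices $0$, and set $\alpha=r/m_0$. Given $\beta$ and $m$, let $h=\lfloor\beta m/r\rfloor$, so that $1+h(m_0-1)\leq m$. Form a set of $m$ indices consisting of $0$, of $h$ copies of the other indices of $\Gamma_0$, and of spare indices. For a vector $y$ on this set, let $y^{(j)}\in\mathbb C^{m_0}$ be its restriction to $0$ and the $j$th copy. Define $\Gamma=\Gamma(\beta,m)$ by
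\[
(\Gamma y)_0=\sum_{j=1}^h(\Gamma_0y^{(j)})_0,\qquad(\Gamma y)_{(j,i)}=(\Gamma_0y^{(j)})_i+\sum_{j'\neq j}(\Gamma_0y^{(j')})_0,
\]
and give each spare index the same row as $0$. Since $\Gamma_0$ has zero diagonal, $\Gamma$ has entries in $\{0,1\}$ and zero diagonal. Its rows sum to $hr$, which is within $r$ of $\beta m$.

Suppose $\Gamma y=\lambda y$ with $y\neq0$ and $\lambda\notin\{0,hr\}$. Then $y$ is not constant, and its spare coordinates equal $y_0$, so some $y^{(j)}$ is not constant. By the definition of $\Gamma$, the vector $\Gamma_0y^{(j)}-\lambda y^{(j)}$ is constant. Thus $\lambda$ is an eigenvalue of the map induced by $\Gamma_0$ on $\mathbb C^{m_0}/\mathbb C\one$, and hence of $\Gamma_0$.
\end{proof}

\subsection{Weights that carry out a program}
In the next lemma, $P$ holds the densities of non-edges between populations, $Q$ those from populations to the original nodes, and $R$ those from the original nodes to populations. The vector $Y$ lists the total activities of the populations.

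\begin{lemma}\label{lem:weights}
Let $(\chi,\Psi)$ be a program on $k$ nodes that is admissible at $w^*=(u^*,\xi^*)$. Then for some $l$ there are matrices $P\in(0,1)^{l\times l}$, $Q\in(0,1)^{k\times l}$, and $R\in\{0,1\}^{l\times k}$, and a linear map $Y:\RR^{1+k}\to\RR^l$, such that:
\begin{enumerate}
\item[(a)] $PY(w)+R\xi=u\one$, $\ QY(w)=\Psi(w)$, and $\one^TY(w)=\chi(\xi)$ for all $w=(u,\xi)$;
\item[(b)] the diagonal entries of $P$ are less than $\alpha$, and $P+\gamma J$ is scalable;
\item[(c)] the rows of $Q$ are equal if the program is uniform;
\item[(d)] all entries of $Y(w^*)$ are positive.
\end{enumerate}
\end{lemma}

We use two layers of populations. The first encodes $w$ linearly. The second, which is faster, detects errors in this encoding and corrects them.

\begin{proof}
\underline{Step 1: the encoding.}
Let $d_1,\dots,d_k$ be a basis of the linear functionals on $\RR^{1+k}$ that vanish at $w^*$. Together with $\chi$, viewed as a function of $w$, they form a basis of all linear functionals. For $\Lambda>0$ and an integer $h\geq2$, let $n=2kh$ and define $y:\RR^{1+k}\to\RR^n$ by
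\[
y_{j,\pm,s}=\frac1h\Big(\frac{\chi}{2k}\pm\Lambda d_j\Big),\qquad j\in[k],\ s\in[h].
\]
This map is injective, $\one^Ty=\chi$, and $y(w^*)$ is strictly positive. A functional $\varphi=\varphi_0\chi+\sum_j\varphi_jd_j$ can be written as $\varphi=\pi^\varphi y$, where $\pi^\varphi$ is the row vector
\[
\pi^\varphi_{j,\pm,s}=\varphi_0\pm\frac{\varphi_j}{2\Lambda}.
\]
Here $\varphi_0=\varphi(w^*)/\chi(\xi^*)$. By \eqref{eq:admissible}, $\varphi_0\in(0,1)$ for each of the functionals $u$, $u-\xi_p$, and $\Psi_p$. Fix $\Lambda$ so large that the corresponding rows have all entries in $(0,1)$. The values of these entries do not depend on $h$. Let $Q_0$ be the matrix with rows $\pi^{\Psi_p}$, and write $\pi=\pi^u$ and $\beta=\alpha/2$.

Define an $n\times n$ matrix $C$ as follows. Its row $a=(j,\pm,s)$ is obtained from $\pi$ by changing entry $a$ to $\beta$, and adding $(\pi_a-\beta)/(h-1)$ to the other $h-1$ entries with the same $j$ and sign. Then $Cy(w)=u\one$. Fix $h$ so large that all entries of $C$ lie in $(0,1)$.

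Next, let $T$ be the $n\times n$ matrix whose rows are $\pi$, the $k$ rows $\pi^{u-\xi_p}$, and the $n-k-1$ rows $\pi+v$, where $v$ runs through a basis of the row vectors annihilating the range of $y$. Choose this basis small enough that all entries of $T$ lie in $(0,1)$. Then $Ty(w)+R_0\xi=u\one$ for a matrix $R_0$ with entries in $\{0,1\}$. A vector in the kernel of $T$ is annihilated by every $v$, so it equals $y(w)$ for some $w$, and the first $k+1$ rows then force $w=0$. Thus $T$ is invertible.

\smallskip\noindent\underline{Step 2: the correcting layer.}
Put $\widehat C=C+\gamma J$ and $\widehat T=T+\gamma J$. Since $\chi$ does not depend on $u$, the vector $y^\circ=y(1,0)$ satisfies $\one^Ty^\circ=0$ as well as $Cy^\circ=Ty^\circ=\one$. Therefore
\[
\det\widehat T=(1+\gamma\one^Ty^\circ)\det T\neq0,\qquad\widehat C\,\widehat T^{-1}\one=\widehat Cy^\circ=\one .
\]
For $\nu>0$, define
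\[
P_0=\begin{pmatrix}C&F\\T&\beta J+\nu I\end{pmatrix},\qquad F=(\widehat C-\nu I)\,\widehat T^{-1}\big((\beta+\gamma)J+\nu I\big)-\gamma J .
\]
As $\nu\to0$ we have $F\to\beta J$. Fix $\nu$ so small that $P_0$ has entries in $(0,1)$ and diagonal entries less than $\alpha$. The lower right block of $P_0+\gamma J$ is $(\beta+\gamma)J+\nu I$, which is positive definite. Its Schur complement is $\widehat C-(\widehat C-\nu I)=\nu I$. So $P_0+\gamma J$ is scalable by Corollary~\ref{cor:scaling}(a). With $l=2n$, properties (a)--(c) now hold for $P_0$ together with
\[
Q_1=\begin{pmatrix}Q_0&\beta J\end{pmatrix},\qquad R=\begin{pmatrix}0\\R_0\end{pmatrix},\qquad Y_0=\begin{pmatrix}y\\0\end{pmatrix}.
\]

\smallskip\noindent\underline{Step 3: positivity.}
For small $\rho>0$, define
\[
Y=\begin{pmatrix}y-\rho\chi\one\\ \rho\chi\one\end{pmatrix},\qquad Z=I+(Y_0-Y)(Y^TY)^{-1}Y^T,\qquad P=P_0Z,\qquad Q=Q_1Z,
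\]
where we identify linear maps with their matrices. Since $Y_0$ is injective, $Z$ is defined for small $\rho$ and tends to $I$ as $\rho\to0$. We have $ZY=Y_0$ and $\one^TY=\chi$, so (a) and (c) still hold. Property (b) and the bounds on the entries are open conditions, so they hold for small $\rho$. So does (d), because $y(w^*)$ and $\chi(\xi^*)$ are strictly positive.
\end{proof}

Evaluating (a) at $w=(1,0)$ gives $(P+\gamma J)Y(1,0)=\one$ and $\one^TY(1,0)=0$. Hence
\begin{equation}\label{eq:decouple}
\one^T(P+\gamma J)^{-1}\one=0 .
\end{equation}
This identity lets us program several components independently.

\subsection{From weights to graphs}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:realize}}]
If $U=\emptyset$, the reduced system is $\dot\xi=\vartheta\one-M\xi$ for the graph $G[D_1,\dots,D_N]$, and there is nothing to prove. Otherwise, for each $i\in U$, let $P_i,Q_i,R_i,Y_i$ be given by Lemma~\ref{lem:weights}.

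\smallskip\noindent\underline{Step 1: the limiting matrix.}
Introduce a vector $y^i$ of population totals for each $i\in U$; terms involving $y^i$ are omitted when $i\notin U$. Let $\M$ be the matrix that sends $(\xi,y)$ to the vector whose $\xi^i$ and $y^i$ blocks are, respectively,
\begin{gather*}
\big(\kappa I+B(D_i)\big)\xi^i+Q_iy^i+v_i\one\qquad\text{and}\qquad R_i\xi^i+P_iy^i+v_i\one,\\
\text{where}\quad v_i=\sum_{j=1}^N\big(\gamma+B(G)_{ij}\big)(\one^T\xi^j+\one^Ty^j).
\end{gather*}
Partition $\M$ into blocks $\M_{11},\M_{12},\M_{21},\M_{22}$ according to $(\xi,y)$.

The diagonal blocks of $\M_{22}$ are the scalable matrices $P_i+\gamma J$, and its other blocks are multiples of $J$. By \eqref{eq:decouple}, the Schur complement of any one diagonal block in $\M_{22}$ is obtained by simply deleting that block's rows and columns. Induction and Corollary~\ref{cor:scaling}(a) show that $\M_{22}$ is scalable. Choose numbers $\mu_a>0$, one for each population $a$, such that $\diag(\mu_a)\M_{22}$ is positive stable.

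Given $\xi$, define $u_i$ by \eqref{eq:reduced} and put $y^i=Y_i(u_i,\xi^i)$. By Lemma~\ref{lem:weights}(a), we have $v_i=\vartheta-u_i$, and $y$ solves $\M_{21}\xi+\M_{22}y=\vartheta\one$. It is the only solution, since $\M_{22}$ is invertible. Moreover, $\vartheta\one-\M_{11}\xi-\M_{12}y$ is the right side of the differential equation in \eqref{eq:reduced}. So the Schur complement $\M_{11}-\M_{12}\M_{22}^{-1}\M_{21}$ is the negative of the linear part of the reduced system, and is positive stable by hypothesis. In particular, $\M$ is invertible. The vector $\vartheta\M^{-1}\one$ consists of the equilibrium values of the $\xi^i$ and $Y_i(u_i,\xi^i)$, and it is strictly positive by Lemma~\ref{lem:weights}(d).

\smallskip\noindent\underline{Step 2: the graphs.}
Let $t$ be large. For $i\in U$, form $H_i$ from $D_i$ by adding an ordered set of $m_a=\lceil t\mu_a\rceil$ nodes for each population $a$ of that component. The new nodes are joined to each other and to $D_i$ by all possible edges, with the following exceptions.
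\begin{itemize}
\item Within population $a$, the non-edge matrix is $\Gamma((P_i)_{aa},m_a)$ from Lemma~\ref{lem:population}.
\item For $b\neq a$, the first $\lfloor(P_i)_{ab}m_b\rfloor$ nodes of population $b$ send no edges to population $a$.
\item The first $\lfloor(Q_i)_{pb}m_b\rfloor$ nodes of population $b$ send no edge to node $p$ of $D_i$.
\item If $(R_i)_{ap}=1$, then node $p$ of $D_i$ sends no edges to population $a$.
\end{itemize}
If the rows of $Q_i$ are equal, then $D_i$ is simply-embedded in $H_i$. This proves (c).

\smallskip\noindent\underline{Step 3: the spectrum and the fixed point.}
Let $M=M(G[H_1,\dots,H_N])$, and let $V$ be the space of vectors that are constant on each population. For any vector $x$, the restriction of $Mx$ to a population $a$ of $H_i$ equals $\big(\kappa I+\Gamma((P_i)_{aa},m_a)\big)x|_a$ plus a constant vector. Since the matrices $\Gamma$ have constant row sums, $V$ is invariant under $M$. The map induced on the quotient by $V$ is the direct sum of the maps induced by $\kappa I+\Gamma((P_i)_{aa},m_a)$ on $\RR^{m_a}/\RR\one$. It is positive stable by Lemma~\ref{lem:population}.

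On $V$, use as coordinates the rates $\xi$ of the original nodes and the totals $y$ of the populations. For $x\in V$, list the entries of $Mx$ at the original nodes and at one node of each population. This list equals $\M^{(t)}(\xi,y)$ for a matrix $\M^{(t)}=\M+O(1/t)$. The error comes from rounding, from the $O(1)$ term in Lemma~\ref{lem:population}, and from the terms $\kappa y_a/m_a$. Summing over each population, we see that $M|_V$ has the matrix
\[
\diag\big(I,\diag(m_a)\big)\,\M^{(t)}=\diag(I,tI)\,K^{(t)},\qquad K^{(t)}\to\diag\big(I,\diag(\mu_a)\big)\,\M .
\]
The limit has lower right block $\diag(\mu_a)\M_{22}$ and the same Schur complement as $\M$. By Step 1 and Lemma~\ref{lem:scales}, $M|_V$ is positive stable for large $t$. Hence so is $M$.

Finally, the vector $x\in V$ with coordinates $\vartheta(\M^{(t)})^{-1}\one$ satisfies $Mx=\vartheta\one$. These coordinates converge to the strictly positive vector $\vartheta\M^{-1}\one$. So for large $t$, $x$ is a stable fixed point of full support, which proves (a). Its total on $H_i$ converges to the equilibrium value of $\one^T\xi^i+\chi_i(\xi^i)=X_i$, which proves (b).
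\end{proof}

\end{document}
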